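\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{tikz}

\newdefinition{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythem}{Theorem}
\newproof{myprf}{Proof}
\newcommand{\pa}{\mathrm{par}}
\newcommand{\sib}{\mathrm{sib}}
\newcommand{\bs}{\mathrm{bot}}

\begin{document}

\begin{frontmatter}
\title{Five-Corner Placement Theorem for Rectangle Packing, and the Incompleteness of One-Position Heuristics with Bounded Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A placement heuristic offers candidate positions for the next rectangle. It is complete if every feasible instance can be packed by choosing a suitable order, suitable orientations and suitable candidates. Huang, Ye and Chen showed that offering all bottom-left corners is complete, but the number of these corners is unbounded. This paper proves that five corners per step are enough. They are computed in polynomial time from the earlier placements, in their order, and the size of the current rectangle. It also proves that one position per step is not enough for any rule that sees only the container, the earlier placements, and the sizes of the current rectangle and of a bounded number of following ones. Such a rule fails on some feasible instance under every ordering, even if the container is enlarged by a small constant factor that depends only on the lookahead. Hence, with bounded lookahead, the least number of candidates of a complete heuristic lies between two and five.
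\end{abstract}
\end{frontmatter}

\section{Introduction}

An instance of the Rectangle Packing (RP) problem consists of $n$ rectangles of sizes $w_j\times h_j$ and a container of size $W\times H$, all sizes being positive real numbers. The task is to put all rectangles into the container, parallel to its sides and without overlapping, or to report that this cannot be done. Our results hold both when rotation by $90^\circ$ is allowed and when it is forbidden.

In cutting, loading and layout applications the problem is commonly divided into two parts. A search procedure chooses an ordering of the rectangles, and a \emph{placement heuristic} says where the next rectangle may go \cite{hopper2001}. Huang, Ye and Chen \cite{huang2011} call a placement heuristic \textbf{complete} if every feasible instance can be solved in this way. One would like a heuristic to be complete and also to offer very few positions. It is natural to ask how far these two wishes are compatible.

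The known heuristics lie at two extremes. At one extreme are the rules that offer a single position, such as the Bottom-Left heuristic \cite{baker1980} and its sliding variants \cite{jakobs1996,liu1999}. Such a rule reduces packing to a search over orderings. Lesh et al.\ \cite{lesh2004} showed that Bottom-Left is complete for packings without waste. In general it is incomplete, as Baker et al.\ \cite{baker1980} discovered, and Hougardy and Zondervan \cite{hougardy2024} showed that its best ordering can need almost $4/3$ times the optimal height. These counterexamples are built against one particular rule. They leave room for a cleverer rule that is complete.

At the other extreme are the complete heuristics. The bottom-left placement theorem of \cite{huang2011} says that it suffices to offer every bottom-left corner. One can also restrict attention to the corners of a staircase enclosing the placed rectangles \cite{kenmochi2009,martello2000}. Closest to our work are the O-tree of Guo et al.\ \cite{guo1999} and the B*-tree of Chang et al.\ \cite{chang2000}, which encode a bottom-left stable packing by an ordering and $2n$ further bits. This amounts to four choices per rectangle on average. In all these methods, however, a single step may have to offer $\Omega(n)$ positions. To our knowledge, no complete heuristic with a bounded number of candidates was known, and a complete heuristic with one candidate had not been ruled out.

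This paper settles both questions. The first result is a five-corner placement theorem: \textit{there is a polynomial-time heuristic, using only the sequence of earlier placements and the size of the current rectangle, that offers at most five bottom-left corners at each step and can produce every bottom-left stable packing.} The second is a one-position incompleteness theorem: \textit{for every fixed $L$, a heuristic that offers one position, and sees the sizes of at most $L$ rectangles beyond the current one, is incomplete, even in a slightly enlarged container.} In the second theorem the position need not be a corner, and the rule need not be efficient or even computable. Some limit on what the rule sees is unavoidable, since a rule that sees all rectangles can solve the instance by exhaustive search. We do not determine which of $2,3,4,5$ is the exact minimum number of candidates.

Section 2 fixes the model. Sections 3 and 4 prove the two theorems and can be read independently. Section 5 states what remains open.

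\section{Notations and definitions}

The container is $[0,W]\times[0,H]$. A placed rectangle $i$ occupies $[x_i,X_i]\times[y_i,Y_i]$, and its \emph{position} is $(x_i,y_i)$. Its \emph{projection} is the open interval $(x_i,X_i)$. Two rectangles \emph{overlap horizontally} if their projections intersect. A packing is \emph{feasible} if its rectangles lie in the container and have disjoint interiors.

\begin{mydef}[Supports]
Rectangle $i$ is a \emph{left support} of rectangle $j$ if $X_i=x_j$ and the intervals $(y_i,Y_i)$ and $(y_j,Y_j)$ intersect. It is a \emph{bottom support} of $j$ if $Y_i=y_j$ and $i,j$ overlap horizontally.
\end{mydef}

\begin{mydef}[Bottom-Left Stability]
Rectangle $j$ is \emph{bottom-left stable} if it has a left support or $x_j=0$, and it has a bottom support or $y_j=0$. A feasible packing is bottom-left stable if all its rectangles are. A \emph{bottom-left corner} for a new rectangle is a position where it can be feasibly added and is bottom-left stable.
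\end{mydef}

\begin{mydef}[Placement Heuristic]\label{def:heur}
A \emph{placement heuristic with lookahead $L\ge0$} is any function whose arguments are
\begin{enumerate}[(1)]
\item the size of the container;
\item the sizes and positions of the placed rectangles, in order of placement;
\item the sizes of the current rectangle and of the next $L$ rectangles (of all remaining ones, if there are fewer);
\end{enumerate}
and whose value is a set of \emph{candidate positions} for the current rectangle. It is a \emph{$k$-position heuristic} if this set never has more than $k$ elements.
\end{mydef}

\begin{mydef}[Run, Completeness]
A \emph{run} fixes an ordering of the rectangles and, if rotation is allowed, their orientations. It then puts each rectangle in turn on one of its candidate positions and never moves it again. The run is \emph{successful} if it ends in a feasible packing of all rectangles. A heuristic is \emph{complete} if every feasible instance has a successful run.
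\end{mydef}

Note that a heuristic knows a rectangle only by its size, and knows an earlier choice only by the resulting position. In particular, the bits of a tree code cannot be handed to it by listing one position several times.

\section{Five-corner placement theorem}

We start from a known fact.

\begin{mylem}[{\cite[Lemma 1]{huang2011}}]\label{lem:stable}
An instance that has a feasible packing has a bottom-left stable one.
\end{mylem}

We shall attach two trees to a bottom-left stable packing. The first is the O-tree of \cite{guo1999}. The second is a modification of the B*-tree of \cite{chang2000} in which both successors of a node can be placed as soon as that node is reached. The order in which they are placed then tells the heuristic where it will have to return.

\begin{mydef}[Support Tree]
The root of the \emph{support tree} is the left border, denoted $0$, with $X_0=0$ and $Y_0=\infty$. The other nodes are the rectangles. The parent $\pa(j)$ is $0$ if $x_j=0$, and is the lowest left support of $j$ otherwise. The children of a node are ordered from bottom to top, and $\prec$ is the preorder of this tree. For a rectangle $u$, let $\lambda(u)$ be the nearest proper ancestor $a$ of $u$ with $Y_a>Y_u$.
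\end{mydef}

The words parent, child, sibling, ancestor and descendant always refer to the support tree. The next lemma is the basic property of O-trees, and we include its short proof.

\begin{mylem}\label{lem:below}
If rectangles $i\prec j$ overlap horizontally, then $Y_i\le y_j$.
\end{mylem}

\begin{myprf}
The proper descendants of $i$ lie to the right of $X_i$, so $j$ is not one of them. Consider the paths to $i$ and to $j$ from their nearest common ancestor, with that ancestor removed. Both paths start at the same abscissa, the first below the second, and along each path the projections follow one another without gaps. Sweep a vertical line from this abscissa until it meets both $i$ and $j$. Whenever it passes from one rectangle of a path to the next, the two rectangles share an open interval of heights. So the first path stays below the second. $\square$
\end{myprf}

In particular, every bottom support of $j$ comes before $j$ in $\prec$. If $y_j>0$, let $\bs(j)$ be the $\prec$-first bottom support of $j$. If $j$ is not a first child, let $\sib(j)$ be its previous sibling. In that case $y_j>0$, so $\bs(j)$ exists too.

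\begin{mydef}[Successors]
If $j$ is the first child of $u$, then $j$ is the \emph{R-successor} of $u$. If $j$ is not a first child, let $u$ be the later of $\sib(j)$ and $\bs(j)$ in $\prec$; then $j$ is a \emph{T-successor} of $u$. In both cases $u$ is the \emph{predecessor} of $j$.
\end{mydef}

Two facts follow at once. First, the predecessor $u$ of $j$ satisfies
\begin{equation}\label{eq:bot}
u\prec j,\qquad\text{and}\qquad \bs(j)\preceq u\ \text{ if } y_j>0.
\end{equation}
For an R-successor this holds because $j$ directly follows $u$ in $\prec$. Second, all nodes strictly between $\sib(j)$ and $j$ are descendants of $\sib(j)$. So if $j$ is a T-successor of $u$, then either $u=\sib(j)$, or $u=\bs(j)$ is a proper descendant of $\sib(j)$.

\begin{mylem}\label{lem:T}
If $j$ is a T-successor of $u$, then $\pa(j)=\lambda(u)$. Each node has at most one T-successor.
\end{mylem}

\begin{myprf}
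Let $v=\pa(j)$, which is a proper ancestor of $u$. Rectangles $u$ and $j$ overlap horizontally, so $Y_u\le y_j<Y_v$. If $u=\sib(j)$, then $v$ is the parent of $u$ and hence $v=\lambda(u)$. Otherwise $u=\bs(j)$. Let $a$ be a node strictly between $v$ and $u$ on the tree path. Its projection lies in $(x_j,x_u)\subset(x_j,X_j)$, and $a\prec j$. Lemma~\ref{lem:below} gives $Y_a\le y_j=Y_u$. So again $v=\lambda(u)$.

Thus $j$ is determined by $u$: it is the child of $\lambda(u)$ that follows the child whose subtree contains $u$. $\square$
\end{myprf}

The successor relation is therefore a binary tree with root $0$, which we call the \emph{successor tree}. Let $<$ be its preorder, in which a node is followed by its R-branch and then by its T-branch. A \emph{leaf} is a node without successors. The orders $<$ and $\prec$ may differ, but the next lemma shows that $<$ never postpones a rectangle that is needed.

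\begin{mylem}[Early Placement Lemma]\label{lem:early}
Let $j$ be a successor of $u$. Then each of $\pa(j)$, $\sib(j)$ and $\bs(j)$ that exists is $\le u$.
\end{mylem}

\begin{myprf}
A proper descendant of a node $v$ either is the R-successor of $v$ or has a predecessor that is again a proper descendant of $v$. By induction along $\prec$, all proper descendants of $v$ lie in the R-branch of $v$. Each of $\pa(j)$ and $\sib(j)$ is equal to $u$ or is an ancestor of $u$, so both are $\le u$.

For $\bs(j)$ we first prove the following statement about every node $u$.
\begin{quote}
$(*)$ If $i\prec u$ and $i>u$, then there is a rectangle $k$ with $i\prec k\preceq u$ whose projection contains that of $i$.
\end{quote}
It is vacuous for $u=0$. Assume it for $u$, let $j$ be a successor of $u$, and let $i\prec j$ and $i>j$. Then $i>u$. If $i\prec u$, the assumption supplies $k$.

Otherwise $u\prec i\prec j$, so $j$ is the T-successor of $u$. The R-branch of $u$ comes before $j$ in $<$, so $i$ is not a descendant of $u$. But $i$ is a descendant of $\sib(j)$. Hence $u\neq\sib(j)$ and $u=\bs(j)$. The nearest common ancestor $a$ of $u$ and $i$ lies in the subtree of $\sib(j)$ and differs from both $u$ and $i$. Therefore
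\[
x_j\le X_a\le x_u<X_j .
\]
The rectangles on the path from $a$ to $i$, with $a$ removed, lie strictly between $u$ and $j$ in $\prec$, and their projections run without gaps from $X_a$ to $X_i$. If $X_i>x_u$, one of them, say $c$, has $x_c\le x_u<X_c$. Then $c$ overlaps both $u$ and $j$ horizontally, and Lemma~\ref{lem:below} gives $Y_u\le y_c<Y_c\le y_j=Y_u$, which is absurd. So the projection of $i$ lies in $(x_j,x_u)$, and we may take $k=j$. This proves $(*)$.

Now let $j$ be a successor of $u$ and suppose that $b=\bs(j)>u$. By \eqref{eq:bot} and $(*)$ there is a rectangle $k$ with $b\prec k\prec j$ whose projection contains that of $b$. It overlaps both $b$ and $j$ horizontally, so $Y_b\le y_k<Y_k\le y_j=Y_b$, again a contradiction. $\square$
\end{myprf}

We can now describe the heuristic. Given a bottom-left stable packing and a new rectangle of width $w$, let $d(u,x)$ be the largest $Y_i$ among the rectangles $i\preceq u$ whose projections meet $(x,x+w)$, or $0$ if there is none. Define the positions
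\[
R(u)=\bigl(X_u,\ d(u,X_u)\bigr),\qquad
T(u)=\bigl(X_{\lambda(u)},\ d(u,X_{\lambda(u)})\bigr),
\]
the second only for $u\ne0$.

\begin{mydef}[Five-Corner Heuristic]
In an empty container, list the position $R(0)=(0,0)$. Otherwise form the two trees of the current packing. Call a rectangle \emph{closed} if it is the T-successor of some node and was placed after the R-successor of that node. Call all other rectangles \emph{open}. Let $r$ be the predecessor of the rectangle placed last, and let $r',r''$ be the first two open rectangles after $r$ in $<$, as far as they exist. List
\begin{enumerate}[(1)]
\item $R(r')$, $T(r')$, $R(r'')$ and $T(r'')$;
\item $R(r)$ if $r$ has no R-successor, and $T(r)$ if $r\ne0$ has no T-successor.
\end{enumerate}
Offer those listed positions that are bottom-left corners for the new rectangle.
\end{mydef}

Since $r$ already has a successor, item (2) contributes at most one position. Thus at most five positions are offered, and the packing stays bottom-left stable. The heuristic has lookahead $0$, and each step takes polynomially many additions and comparisons.

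\begin{mythem}[Five-Corner Placement Theorem]\label{thm:five}
Every bottom-left stable packing is the result of a run of the five-corner heuristic. Hence this $5$-position heuristic is complete.
\end{mythem}

\begin{myprf}
Fix a bottom-left stable packing $\mathcal X$ and form its two trees. Go through the nodes in the order $<$, and at each node place its successors where they lie in $\mathcal X$. If there are two, place the T-successor first, unless it is a leaf, in which case place it second. We show that this is a run of the heuristic.

When a successor of $u$ is about to be placed, every rectangle $\le u$ is present, because its predecessor is $<u$. By Lemma~\ref{lem:early}, each placed rectangle $j$ is therefore accompanied by $\pa(j)$, $\sib(j)$ and $\bs(j)$, where these exist. So every partial packing is bottom-left stable. The lowest left support of a placed rectangle is the same there as in $\mathcal X$, so its support tree and the order $\prec$ are restrictions of those of $\mathcal X$. The same then holds for $\sib$, $\bs$, $\lambda$ and the successor tree.

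Let $j$ be the next rectangle and $u$ its predecessor. We have $x_j=X_u$ if $j$ is the R-successor of $u$, and $x_j=X_{\lambda(u)}$ by Lemma~\ref{lem:T} if it is the T-successor. Lemma~\ref{lem:below} gives $d(u,x_j)\le y_j$. If $y_j>0$, then $\bs(j)$ is present and $\bs(j)\preceq u$ by \eqref{eq:bot}. So $d(u,x_j)=y_j$ in all cases. The position of $j$ is thus $R(u)$ or $T(u)$, according to its type, and it is a bottom-left corner.

It remains to see that this position is listed. This is clear for the first rectangle. For a later one, let $r$ be the predecessor of the rectangle placed last. If $r=u$, item (2) lists the position. Otherwise $r<u$, and all nodes strictly between $r$ and $u$ are leaves of the successor tree of $\mathcal X$. Each of them except the first directly follows a leaf in the preorder, so it is the T-successor of a node with two successors. Being a leaf, it was placed second and is closed. Hence at most one open rectangle lies strictly between $r$ and $u$. Only leaves are ever closed in our order, so $u$ is open. Therefore $u\in\{r',r''\}$, and item (1) lists the position.

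Completeness now follows from Lemma~\ref{lem:stable}. $\square$
\end{myprf}

Note that two corners per step cannot produce every bottom-left stable packing. Take squares of sides $1,2,3$ in a large container. The first square has only one bottom-left corner, so there would be at most $3!\cdot2\cdot2=24$ runs. But there are at least $26$ stable packings. Name the sides $a,b,c$ in any order and put $a$ at the origin. There are six rows and six columns. Four packings have $b$ at $(a,0)$ and $c$ at $(0,a)$, where $a$ is not the smallest. Three have $b<a$ at $(a,0)$ and $c$ at $(a,b)$, and two have $b$ at $(a,0)$ and $c$ at $(0,b)$, where $a$ is the smallest. The last five can also be transposed.

\section{One-position incompleteness theorem}

A counterexample for all rules at once has to overcome the following difficulty: the ordering is chosen with knowledge of the instance, so it can carry messages to the rule. Our instances consist of many equal squares and a few other rectangles. A sequence of equal squares carries no message, and the rule cannot tell whether the squares belong in rows or in columns. The position of every other rectangle depends on more hidden numbers than the rule can see.

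Fix the lookahead $L$ and define the integers
\begin{gather*}
m=2L+3,\qquad K=(L+5)(4m+3)^{L+1}2^{4m},\qquad N=2K,\\
q=2mN+2,\qquad s=4mq,\qquad p=m+(3mN+1)s,\qquad C=2p+1 .
\end{gather*}
The hidden numbers are
\begin{gather*}
a_1,\dots,a_{2m}\in\{1,\dots,N\},\\
b_1,\dots,b_m\in\{N+1,\dots,2N\},\qquad b_{m+1},\dots,b_{2m}\in\{1,\dots,N\}.
\end{gather*}
Write $a(S)=\sum_{i\in S}a_i$ and put
\[
A=\sum_{i=1}^{2m}a_i,\qquad e=A+1,\qquad f=\sum_{i\le m}(1+sb_i),\qquad g=\sum_{i>m}(1+sb_i).
\]
Then $e<q$, $\ g<f$, $\ f+g<p$, and $f\equiv g\equiv p\equiv m\pmod s$.

The instance $I(a,b)$ has a $C\times C$ container and the rectangles below. They may not be rotated; this restriction is removed at the end of the section.

\begin{center}
\begin{tabular}{llll}
\hline
name & copies & width & height\\
\hline
post & $1$ & $1$ & $C-2mq-A$\\
block & $2$ & $p$ & $C-2s-e$\\
plate $i$, \ $1\le i\le 2m$ & $1$ each & $f+g+1$ & $q+a_i$\\
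tall spacer $i$, \ $1\le i\le m$ & $2$ each & $1+sb_i$ & $3mq+1$\\
short spacer $i$, \ $m<i\le 2m$ & $2$ each & $1+sb_i$ & $3mq$\\
square & $(4p-2f-2g)/s$ & $s$ & $s$\\
\hline
\end{tabular}
\end{center}

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}[scale=0.72,font=\scriptsize]
\draw[thick] (0,0) rectangle (13,6);
\foreach \x in {0,1,2,8,9,10,11,12} \draw[fill=black!8] (\x,0) rectangle ++(1,1);
\foreach \x in {0,1,2,3,4,10,11,12} \draw[fill=black!8] (\x,5) rectangle ++(1,1);
\foreach \y in {0,0.2} \draw[fill=black!45] (3,\y) rectangle ++(5,0.2);
\foreach \y in {5.6,5.8} \draw[fill=black!45] (5,\y) rectangle ++(5,0.2);
\draw (6.3,0.4) rectangle (6.7,5.6);
\node[rotate=90] at (6.5,3) {post};
\draw (0,1.35) rectangle (6.3,4.85);   \node at (3.15,3.1) {block};
\draw (6.7,1.15) rectangle (13,4.65);  \node at (9.85,2.9) {block};
\draw[fill=black!22] (3,0.4) rectangle (6.3,1.35);   \node at (4.65,0.87) {tall spacers};
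\draw[fill=black!22] (6.7,4.65) rectangle (10,5.6);  \node at (8.35,5.12) {tall spacers};
\draw[fill=black!22] (5,4.85) rectangle (6.3,5.6);   \node at (5.65,5.22) {short};
\draw[fill=black!22] (6.7,0.4) rectangle (8,1.15);   \node at (7.35,0.77) {short};
\end{tikzpicture}
\caption{A feasible packing of $I(a,b)$, not to scale. The plates are dark.}
\label{fig:inst}
\end{center}
\end{figure}

\begin{mylem}\label{lem:feas}
Every instance $I(a,b)$ is feasible.
\end{mylem}

\begin{myprf}
See Fig.~\ref{fig:inst}. Pile $m$ plates on the floor over $[p-f,\,p+1+g]$ and the other $m$ under the ceiling over $[p-g,\,p+1+f]$. The post fits exactly between the piles over $[p,p+1]$. On its left put, from the lower pile upwards, a row of tall spacers $1,\dots,m$ over $[p-f,p]$, a block over $[0,p]$, and a row of short spacers $m+1,\dots,2m$ over $[p-g,p]$. Together with the piles these have height
\[
(2mq+A)+(3mq+1)+(C-2s-e)+3mq=C .
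\]
On the right do the same with the short spacers below and the tall ones above. Four slots of height at least $s$ remain at the corners. Two have length $p-f$ and two have length $p-g$. These lengths are multiples of $s$, so the slots hold all the squares. $\square$
\end{myprf}

\begin{mylem}[Rigidity Lemma]\label{lem:rigid}
Every feasible packing of $I(a,b)$ with integer positions has the following properties.
\begin{enumerate}[(1)]
\item Every square has $y<q$ or $y>C-s-q$.
\item Every plate has $x=p-t$, where $t$ is the total width of some $m$ of the $4m$ spacers.
\item There is a set $S\subset\{1,\dots,2m\}$ with $|S|=m$ such that the post, each block and each spacer satisfy
\[
y-a(S)\in\{mq,\ mq+1,\ s,\ s+1,\ C-s-A-1,\ C-s-A\}.
\]
\end{enumerate}
\end{mylem}

\begin{myprf}
Call the squares and spacers \emph{fillers}. Each has height at least $3mq=s-mq$. A \emph{line} will mean a vertical line through the container that contains no side of a rectangle.

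\emph{Step 1: counting fillers.} The post and the blocks are taller than $C/2$ and have total width $C$, so every line meets exactly one of them. A line through the post has only $2mq+A<3mq$ units left, so it meets no filler. A line through a block has $2s+e<9mq$ units left, so it meets at most two fillers. The fillers have total width $4p$. Hence every line through a block meets exactly two.

\emph{Step 2: counting plates.} Let a line through a block meet $k$ plates and $l$ spacers. Then $kq+2s-lmq\le 2s+e$, and $e<q$ gives $k\le ml$. The integral of $l$ over the projections of the blocks is $2(f+g)$. The integral of $k$ is at least $2m(f+g)$, since the post has width $1$. So equality holds throughout: $k=ml$ on every line through a block, and the projection of every plate contains that of the post.

\emph{Step 3: the post is in the middle.} Suppose that all plates have the same projection. Then a line that meets a spacer meets all plates and two spacers. Their total height is $2s+A$ plus the number of tall spacers among them, so at most one is tall. Thus the tall spacers, of total width $2f$, have disjoint projections inside a set of length $f+g<2f$. This is impossible.

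If the post touched a side border, Step 2 would force all plates to touch that border and so to have the same projection. Hence the post stands over $[p,p+1]$, between the blocks.

\emph{Step 4: two groups of plates.} On $(0,p)$ the number $k$ is nondecreasing, and it is $0$ near the border because $f+g<p$. The number $2-k/m$ of squares on a line is therefore nonincreasing. So wherever a square begins in $(0,p)$, another square ends. It follows that the vertical sides of the squares on this side lie at multiples of $s$. Since $p$ is not such a multiple, the lines just left of the post meet no square, and so they meet all $2m$ plates. The same holds on the right by symmetry.

As $k$ takes only the values $0,m,2m$, Step 3 shows that the plates form two groups of $m$, each with a common projection. The two projections are different and equally long. So each group is met by a line that misses the other.

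\emph{Step 5: one group lies on the floor and the other under the ceiling.} The post and the plates exactly fill a line. Thus the plates have disjoint ranges of heights and form a pile on the floor and a pile under the ceiling, one of which might be empty. Suppose that a pile contains plates $P$ and $P'$ from different groups, with $P'$ nearer to the border. Take a line that meets $P$ but not $P'$. It meets a block, $m$ plates, a spacer and a square, so less than $q$ of it is empty. On the other hand, the stretch between $P$ and the border is shorter than $3mq$ and contains no filler or block. So the line is empty at the heights of $P'$, over a length greater than $q$. This contradiction shows that each pile is one group. Let $S$ index the plates on the floor. The post has $y=mq+a(S)$.

\emph{Step 6: the four gaps.} By Step 4, each block lies between the two piles. Its distances to the floor and to the ceiling are therefore at least $mq>e$. They add up to $2s+e$, so each is less than $2s$. A line near the side border meets two squares, and hence one in each gap. So the gaps below and above a block both have heights in $[s,s+e]$. Every square lies in such a gap, which proves (1).

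Since $6mq>s+e$, a line through a block meets exactly one filler in each gap. Where the pile reaches into the gap, this filler is a spacer, since $s+mq>s+e$. Elsewhere it is a square, since $k=ml$. The widths of the fillers in one gap add up to $p$, and each spacer has width $\equiv1\pmod s$. So the number of spacers in the gap is congruent to $m$ modulo $s$. It is at most $4m<s$, and therefore equals $m$. Applied to the two gaps on the left, this proves (2).

Finally, the two channels between a block and the piles have total height $6mq+1$, and each contains a spacer. So each has height $3mq$ or $3mq+1$. The lower pile ends at height $a(S)+mq$, and the upper pile begins at height $a(S)+C-mq-A$. Hence $y-a(S)$ is $mq$ or $mq+1$ for a lower spacer, $s$ or $s+1$ for a block, and $C-s-A-1$ or $C-s-A$ for an upper spacer. This proves (3). $\square$
\end{myprf}

\begin{mythem}[One-Position Incompleteness Theorem]\label{thm:one}
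For every $L\ge0$ there is an $\varepsilon>0$ with the following property. Given any $1$-position heuristic with lookahead $L$ and any $\rho\in[1,1+\varepsilon]$, there are rectangles that fit into a container $W\times H$ but have no successful run in the container $\rho W\times\rho H$. In particular, no $1$-position heuristic with bounded lookahead is complete.
\end{mythem}

\begin{myprf}
Take $\varepsilon=1/(2C)$ and run the heuristic in the container $\rho C\times\rho C$, for now without rotation. If $w$ is an integer, then $x+w\le x'$ implies $\lfloor x\rfloor+w\le\lfloor x'\rfloor$. Also $\lfloor\rho C\rfloor=C$. So rounding down all positions of a successful run on $I(a,b)$ gives a packing to which Lemma~\ref{lem:rigid} applies. Let $I^{T}(a,b)$ be obtained from $I(a,b)$ by exchanging all widths and heights. All these instances are feasible by Lemma~\ref{lem:feas}.

Call a run \emph{blind} if its first $L+5$ rectangles are all $s\times s$ squares. During the first five steps of a blind run, the arguments of the heuristic do not depend on the instance. Hence neither do the first five positions. Suppose that some $I(a,b)$ and some $I^T(a',b')$ both have a successful blind run. By Lemma~\ref{lem:rigid}(1) and its transpose, both coordinates of each of the five rounded positions lie in
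\[
[0,q)\cup(C-s-q,\ C-s].
\]
Two of the five positions then differ by less than $q<s$ in both coordinates, so two squares overlap. This is a contradiction. Exchanging the axes if necessary, we may assume that no instance $I(a,b)$ has a successful blind run.

Consider a successful run on some $I(a,b)$. Its first rectangle that is not one of the squares has a place $j\le L+5$ in the ordering. The \emph{pattern} of the run consists of:
\begin{itemize}
\item the number $j$;
\item the names of the rectangles in places $j,\dots,j+L$, each taken from the $4m+3$ names post, block, square, plate $i$ and spacer $i$;
\item an equation from Lemma~\ref{lem:rigid} that the rounded position of the $j$th rectangle satisfies. For a plate it is specified by a choice of $m$ spacers. Otherwise it is specified by the set $S$ and one of the six expressions in (3).
\end{itemize}
There are at most $2^{4m}$ choices for the equation in either case, so there are at most $K$ patterns.

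Now choose the hidden numbers independently and uniformly from their ranges, and fix a pattern. The position that the heuristic gives to the $j$th rectangle, if it gives one, is a function of the first $j+L$ sizes. These sizes depend only on the two sums $\sum_i a_i$ and $\sum_i b_i$ and on at most $L+1$ individual hidden numbers, namely those of the plates and spacers named in the pattern. Call the other hidden numbers \emph{unseen}. We claim that the equation of the pattern holds with probability less than $2/N$.

Suppose first that the $j$th rectangle is not a plate. Both $S$ and its complement have $m>L+1$ elements, so there are $i\in S$ and $i'\notin S$ with $a_i,a_{i'}$ unseen. Fix all other hidden numbers. Once the sum $a_i+a_{i'}$ is given, the position is determined, and so is $A$, whereas $a(S)$ is strictly increasing in $a_i$. So each of the $2N-1$ possible sums allows at most one pair $(a_i,a_{i'})$ that satisfies the equation. There are $N^2$ pairs, and the claim follows.

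Suppose next that the $j$th rectangle is a plate. The equation reads
\[
x=p-m-s\sum_{i=1}^{2m}c_ib_i,\qquad c_i\in\{0,1,2\},\qquad \sum_{i=1}^{2m}c_i=m .
\]
At least $\lceil m/2\rceil=L+2$ of the $c_i$ are positive, and at least $m$ are zero. So there are unseen $b_i,b_{i'}$ with $c_i>0$ and $c_{i'}=0$, and the same count applies to this pair.

Summing over the patterns, the probability that $I(a,b)$ has a successful run is less than $2K/N=1$. So some $I(a,b)$ has none.

Finally, let rotation be allowed. In both families multiply all widths, including that of the container, by $2C$. Every rectangle is now wider than the enlarged container is high, so a successful run rotates nothing. Rescaling the $x$-axis turns a heuristic for the stretched instances into one for the original instances, and the argument above applies. $\square$
\end{myprf}

Note that this $\varepsilon$ is very small. Its purpose is only to show that, for fixed $L$, the loss of a one-position heuristic cannot be made arbitrarily small.

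\section{Open problem}

Let $k(L)$ be the least $k$ for which a complete $k$-position heuristic with lookahead $L$ exists. Theorems~\ref{thm:five} and~\ref{thm:one} show that
\[
2\le k(L)\le5\qquad\text{for every }L\ge0 .
\]
Thus a complete search of this kind must branch on positions as well as on orderings, but a fixed amount of branching per rectangle is enough.

The exact value remains open. The count after Theorem~\ref{thm:five} shows that two corners cannot produce every stable packing, but completeness asks for only one packing of each instance. Is there a complete placement heuristic with bounded lookahead that offers two positions?

\begin{thebibliography}{99}

\bibitem{baker1980} B.~S. Baker, E.~G. Coffman Jr., R.~L. Rivest, Orthogonal packings in two dimensions, SIAM Journal on Computing 9 (1980) 846--855.

\bibitem{chang2000} Y.-C. Chang, Y.-W. Chang, G.-M. Wu, S.-W. Wu, B*-trees: a new representation for non-slicing floorplans, in: Proc. 37th Design Automation Conference, 2000, pp. 458--463.

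\bibitem{guo1999} P.-N. Guo, C.-K. Cheng, T. Yoshimura, An O-tree representation of non-slicing floorplan and its applications, in: Proc. 36th Design Automation Conference, 1999, pp. 268--273.

\bibitem{hopper2001} E. Hopper, B. Turton, An empirical investigation of meta-heuristic and heuristic algorithms for a 2D packing problem, European Journal of Operational Research 128 (2001) 34--57.

\bibitem{hougardy2024} S. Hougardy, B. Zondervan, The bottom-left algorithm for the strip packing problem, arXiv:2402.16572, 2024.

\bibitem{huang2011} W. Huang, T. Ye, D. Chen, Bottom-left placement theorem for rectangle packing, arXiv:1107.4463, 2011.

\bibitem{jakobs1996} S. Jakobs, On genetic algorithms for the packing of polygons, European Journal of Operational Research 88 (1996) 165--181.

\bibitem{kenmochi2009} M. Kenmochi, T. Imamichi, K. Nonobe, M. Yagiura, H. Nagamochi, Exact algorithms for the two-dimensional strip packing problem with and without rotations, European Journal of Operational Research 198 (2009) 73--83.

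\bibitem{lesh2004} N. Lesh, J. Marks, A. McMahon, M. Mitzenmacher, Exhaustive approaches to 2D rectangular perfect packings, Information Processing Letters 90 (2004) 7--14.

\bibitem{liu1999} D. Liu, H. Teng, An improved BL-algorithm for genetic algorithm of the orthogonal packing of rectangles, European Journal of Operational Research 112 (1999) 413--420.

\bibitem{martello2000} S. Martello, D. Pisinger, D. Vigo, The three-dimensional bin packing problem, Operations Research 48 (2000) 256--267.

\end{thebibliography}

\end{document}
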